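# Combined Barrier Certificates of Degree Two Are Complete for Robust Safety on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When semi-definite programming (SDP) fails to find a barrier certificate, the usual remedy is to raise the degree. Dai, Gan, Xia and Zhan observed that combining two functions can lower the degree, and proposed combining more. In this paper we determine how far this goes for polynomial systems on compact basic semi-algebraic sets. We use only quadratic barrier functions, and sum-of-squares identities whose degree depends only on the degrees of the input. For continuous systems, we first show that adding one function at a time by SDP converges to the union of the reachable set and the set of states with an infinite past. This matches the power of all such certificates with negative exponential rates, of any degree. A quadratic comparison function extends the method to every robustly safe continuous system whose chain-recurrent points are either reachable under the perturbation or hyperbolic equilibria. If the functions may depend on each other, then every robustly safe hybrid system has a quadratic certificate, with $O(\delta^{-2n})$ functions for margin $\delta$ in dimension $n$. Examples show that mutual dependence cannot be dropped from the last result, and that constant linear comparison systems are incomplete in every degree.

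**Keywords:** barrier certificate, inductive invariant, hybrid system, completeness, sum of squares

## 1. Introduction

Software that controls a physical process is commonly modelled as a hybrid system (HS), in which differential equations alternate with discrete jumps. The reachable states of an HS can rarely be computed. Safety is therefore usually proved by finding an inductive invariant that avoids the unsafe states.

Symbolic methods can decide whether a semi-algebraic template contains such an invariant [14], but they are expensive. Numerical methods search for a *barrier certificate* by sum-of-squares (SOS) programming. Prajna and Jadbabaie introduced this approach [21], and Kong et al. weakened its convex condition to $\dot\varphi\le\alpha\varphi$ [11]. Dai, Gan, Xia and Zhan [5] relaxed it in two further ways. They replaced $\alpha\varphi$ by a comparison function such as $\psi(\varphi)=\alpha\varphi+\beta\varphi^2$. They also let a second function use a first one through an SOS multiplier, in the spirit of differential cuts [19]. They found that high degrees cause numerical errors and that combined certificates need lower degrees, and they left combinations of more than two functions for future work. Sogokon et al. later coupled many functions through a constant matrix [24]; see [17] for general comparison rules.

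Known completeness results let the degree grow. Converse theorems give differentiable certificates for robustly safe systems [22, 13], which must then be approximated by polynomials. The SOS hierarchies for barrier certificates [25, 26], invariant sets [12] and attractors [9, 23] also proceed by raising the degree. Robust safety can be established by other means, such as bounded-time reachability arguments [8, 20]. To our knowledge, however, no completeness theorem was known for SOS barrier certificates of bounded degree.

In this paper we show that the two relaxations of [5] provide one. For polynomial systems on compact basic semi-algebraic sets, we prove the following with quadratic functions and SOS identities of fixed degree. That degree is six if the vector fields, constraints and resets have degrees at most five, six and three, respectively.

1. For a continuous system, suppose each function uses only earlier ones and $\psi(\theta)=\alpha\theta$ with $\alpha<0$. We characterize exactly the properties provable in this way, and show that quadratics prove all of them. A greedy sequence of SDPs finds the certificate without backtracking (Theorem 1). This includes every true bounded-time safety property with a closed unsafe set.
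2. The term $\beta\theta^2$ also removes unreachable hyperbolic equilibria. This gives completeness for robustly safe continuous systems with no other unreachable recurrence (Theorem 2).
3. With mutual dependence, strict quadratic certificates exist exactly for the robustly safe HSs. The single comparison function $-\theta+\theta^2$ suffices (Theorem 3).

The closest earlier idea is the successive convex relaxation of Kojima and Tunçel [10], which extends Lovász and Schrijver [15] and recovers the convex hull of a compact set by iterating SDPs. Theorem 1 is a dynamical counterpart of their result. Optimizing template bounds by SDP is standard in static analysis [1, 2]. The envelopes of paraboloids in Theorem 3 are borrowed from max-plus methods [7].

Section 2 fixes the notions used. Section 3 proves the three theorems. Section 4 discusses synthesis and numerical errors, Section 5 gives the separating examples, and Section 6 concludes.

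## 2. Preliminaries

### 2.1 Basic notions

A *quadratic* is a polynomial of degree at most two. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$.

After scaling, all sets lie in the unit ball $\mathbb B\subset\mathbb R^n$. A *basic set* $K$ is given by finitely many polynomial *constraints* $g\ge0$, one of which is $1-|x|^2\ge0$. Replacing each by $g\ge-\delta$ gives the set $K^\delta$. Let $Q_j(K)$ be the cone of polynomials $s_0+\sum_g s_g g$, where $s_0$ and the $s_g$ are SOS and every term has degree at most $2j$. We write $Q_j$ for $Q_j(\mathbb B)$.

A *continuous dynamical system* (CDS) consists of a polynomial field $f$ and three basic sets: a domain $D$, an initial set $\Xi$ and an unsafe set $U$. The constraints of $D$ are included among those of $\Xi$ and $U$. We write $\mathcal L\varphi=\nabla\varphi\cdot f$. The reachable set $\mathcal R$ consists of the endpoints of trajectories that start in $\Xi$ and stay in $D$.

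An HS has finitely many modes $\ell$, each carrying a CDS, and finitely many edges $e$. Each edge has a basic guard $G_e$ and a polynomial reset $R_e$.

Throughout, $k\ge3$ is the least integer such that $2k$ is at least $\deg f+1$, $\deg g$ and $2\deg R_e$ for all fields, constraints and resets. We abbreviate $Q_k(K)$ to $Q(K)$, and $Q_k$ to $Q$.

Let $0<\delta\le1$. A *$\delta$-trajectory* is an absolutely continuous curve in $D^\delta$ with $|\dot x-f(x)|\le\delta$. A *$\delta$-jump* takes $x\in G_e^\delta$ to a point within $\delta$ of $R_e(x)$. A state is *$\delta$-reachable* if finitely many such steps lead to it from some $\Xi_\ell^\delta$. The system is *$\delta$-safe* if no $\delta$-reachable state of a mode $\ell$ lies in $U_\ell^\delta$. It is *robustly safe* if it is $\delta$-safe for some $\delta$.

### 2.2 Combined barrier certificates

A list of functions *covers* a set if, at each point of the set, at least one of them is positive.

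**Definition 1.** A *combined certificate* of a CDS is a list $\varphi_1,\dots,\varphi_m$ of $C^1$ functions that covers $U$ and satisfies
$$\varphi_j\le0\quad\text{on }\Xi,\tag{1}$$
$$\mathcal L\varphi_j\le\psi_j(\varphi_j)+\sum_{i\ne j}\sigma_{ij}\varphi_i\quad\text{on }D.\tag{2}$$
Here $\psi_j(\theta)=\alpha_j\theta+\beta_j\theta^2$, and the multipliers $\sigma_{ij}$ are continuous and non-negative. The certificate is *sequential* if $\sigma_{ij}=0$ for $i>j$.

A combined certificate of an HS has one such list for each mode. In addition, for every edge $e$ and every function $\varphi$ of its target mode, the list of its source mode must cover
$$\{x\in G_e:\varphi(R_e(x))\ge0\}.\tag{3}$$

For CDSs, [5] treats the sequential case $m=2$, with $\varphi_2$ alone positive on $U$. Covering $U$ by several functions is as in [24]. Condition (3) takes the place of the pairwise jump inequalities of [5].

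**Lemma 1.** *Conditions (1) and (2), with the covering of the sets (3), imply that the functions of each mode are non-positive on its reachable states. Hence a combined certificate proves safety.*

*Proof.* Along a finite trajectory in $D$, put $V=\sum_j\max(\varphi_j,0)^2$. By (2), $\dot V\le cV$ for some constant $c$. So $V=0$ is preserved by the flow. It holds initially by (1), and it is preserved by jumps because the sets (3) are covered. ∎

**Definition 2.** A combined certificate is a *quadratic SOS certificate* if all $\varphi_j$ are quadratics and
$$-\varphi_j+\sum_{i<j}\sigma'_{ij}\varphi_i\in Q(\Xi),\tag{4}$$
$$\psi_j(\varphi_j)+\sum_{i\ne j}\sigma_{ij}\varphi_i-\mathcal L\varphi_j\in Q(D),\tag{5}$$
where all $\sigma_{ij},\sigma'_{ij}$ are SOS of degree at most four. It is *strict* if (4) and (5) remain true after a positive constant is subtracted.

Clearly (4) and (5) imply (1) and (2). Corollary 1 will show that the covering conditions also have SOS proofs of degree $2k$.

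## 3. Revisiting the Degree of Barrier Certificates

### 3.1 Localization

All three theorems rest on one observation. Given $2n$ slightly tilted copies of a function, a strict inequality needs to be checked at a single point only. We begin with some elementary facts.

**Lemma 2.** *There is a constant $C=C(n,k)$ with the following properties. Let $1\le j\le k$, $\deg P\le2j$, $|p|\le3$ and $z=x-p$.*

(a) *$\|P\|+P\in Q_j$.*

(b) *$P-P(p)+C\|P\|\,(a+|z|^2/a)\in Q_j$ for $0<a\le1$.*

(c) *If a constraint $g$ of $K$ has degree at most $2k$ and $g(p)\le-\delta$, where $0<\delta\le1$, then $|z|^2-c_0\delta^2\in Q(K)$. The constant $c_0>0$ depends only on $n$, $k$ and $\|g\|$.*

(d) *If $\lambda,\varphi$ are quadratics and $\varepsilon>0$, then $\varepsilon-\varphi+\beta\varphi^2-\lambda\varphi\in Q$ for all large $\beta$.*

*Proof.* (a) We have $1-x_i^2\in Q_1$. Telescoping gives $1-M^2\in Q_j$ for every monomial $M$ of degree at most $j$. Every monomial of $P$ is a product $M_1M_2$ of two such monomials, and
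$$2(1\pm M_1M_2)=(M_1\pm M_2)^2+(1-M_1^2)+(1-M_2^2).$$

(b) Write $P=P(p)+v\cdot z+\sum_{i,l}z_iz_lP_{il}$, with $\deg P_{il}\le 2j-2$ and with $|v|$ and $\|P_{il}\|$ bounded by a constant times $\|P\|$. The quadratic $v\cdot z+|v|(a+|z|^2/a)/2$ is non-negative, hence SOS. For the remaining terms, use (a) and the identity
$$4z_iz_lP_{il}+2B(z_i^2+z_l^2)=(z_i+z_l)^2(B+P_{il})+(z_i-z_l)^2(B-P_{il})\tag{6}$$
with $B=\max\|P_{il}\|$.

(c) Put $C'=\max(C\|g\|,1)$, and apply (b) to $P=-g$ with $a=\delta/(2C')$. Adding $g$ and $-g(p)-\delta\ge0$ gives $2C'^2|z|^2/\delta-\delta/2\in Q(K)$.

(d) The polynomial $\beta\varphi^2-(\lambda+1)\varphi+(\lambda+1)^2/(4\beta)$ is a square. For large $\beta$, (a) gives $\varepsilon-(\lambda+1)^2/(4\beta)\in Q$. ∎

**Lemma 3 (Localization).** *Let $|p|\le3$, $z=x-p$, $t>0$ and $0<a\le1$. Let $\varphi$ and $\varphi_i^\pm$, $1\le i\le n$, be quadratics such that each*
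$$\varphi_i^\pm-\varphi-t(\pm z_i-a)$$
*is a non-negative constant. If $\deg P\le2k$ and $P(p)>(n+1)C\|P\|a$, then*
$$P-\varepsilon+\sum_{i,\pm}\sigma_i^\pm(\varphi_i^\pm-\varphi)\in Q$$
*for some $\varepsilon>0$ and SOS quadratics $\sigma_i^\pm$.*

*Proof.* We use the classical identity
$$\sum_\pm\frac{(a\pm\zeta)^2}{2a}(\pm\zeta-a)=\zeta^2-a^2.\tag{7}$$
It shows that $\sum_{i,\pm}\frac{(a\pm z_i)^2}{2at}(\varphi_i^\pm-\varphi)$ equals $|z|^2-na^2$ plus an SOS quadratic. Substitute this for $|z|^2$ in Lemma 2(b), and take $\varepsilon=P(p)-(n+1)C\|P\|a$. ∎

### 3.2 Sequential certificates with linear comparison functions

Fix a CDS and any finite list of quadratics, possibly empty. We extend the list indefinitely as follows. Choose templates $q_j$ that are dense in the space of quadratics. At step $j$, call $b\in\mathbb R$ *feasible* if
$$b-q_j+\sum_{i<j}\sigma'_i\varphi_i\in Q(\Xi),\qquad b-q_j-\tau\mathcal Lq_j+\sum_{i<j}\sigma_i\varphi_i\in Q(D)\tag{8}$$
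for some $\tau>0$ and SOS multipliers of degree at most four. By Lemma 2(a), every large $b$ is feasible. Let $b_j^*$ be the infimum of the feasible values. Choose a feasible $b_j\le\max(b_j^*,-j)+\varepsilon_j$, where $\varepsilon_j\to0$, and put $\varphi_j=q_j-b_j$.

We call the result a *saturating sequence*. Each new function satisfies (4) and (5) with $\psi_j(\theta)=-\theta/\tau$, using earlier functions only. Put
$$S_m=\{x\in D:\varphi_1(x)\le0,\dots,\varphi_m(x)\le0\},\qquad S=\bigcap_mS_m.$$
Let $\mathcal C$ be the cone of all finite sums $\sum_jc_j\varphi_j-s$ with $c_j\ge0$ and $s\in Q_1$.

**Lemma 4.** *Every saturating sequence has the following properties.*

(i) *Every quadratic that is negative on $S$ belongs to $\mathcal C$.*

(ii) *The backward trajectory of each point of $S$ stays in $S$ either until it meets $\Xi$ or forever.*

*Proof.* For a quadratic $q$, put $b(q)=\inf\{b:q-b\in\mathcal C\}$. This function is sublinear, and $b(q)\le\|q\|$. If it takes the value $-\infty$, it does so everywhere. Then $\mathcal C$ contains all quadratics, $S$ is empty, and we are done. Otherwise $b$ is finite and convex, so it is continuous, and it is differentiable on a dense set.

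Let $N(K)$ be the cone of all finite sums $s-\sum_j\sigma_j\varphi_j$, with $s\in Q(K)$ and $\sigma_j$ SOS of degree at most four. Then $N(\mathbb B)\subseteq N(D)\subseteq N(\Xi)$. Moreover, $-\sigma\chi\in N(\mathbb B)$ for every such $\sigma$ and every $\chi\in\mathcal C$.

Call a quadratic $\varphi$ *admissible* if $-\varphi\in N(\Xi)$ and $-\varphi-\tau\mathcal L\varphi\in N(D)$ for some $\tau>0$. By Lemma 2(a) with $\tau$ small,
$$-\varphi-\eta\in N(D),\ \eta>0\quad\Longrightarrow\quad\varphi+\eta/2\text{ is admissible}.\tag{9}$$

*Step 1: if $q-c$ is admissible, then $b(q)\le c$.* Admissibility involves only finitely many $\varphi_i$. Take a subsequence $q_j\to q$ and let $\varepsilon>0$. By Lemma 2(a), $c+\varepsilon$ is feasible at all late steps of the subsequence. So eventually $b(q_j)\le b_j\le c+\varepsilon+\varepsilon_j$. Let $j\to\infty$, then $\varepsilon\to0$.

*Step 2: localization.* Suppose $b$ is differentiable at $q$. Put $\varphi=q-b(q)$, and let $p_i$ be the derivative of $b$ at $q$ in the direction $x_i$. For every unit vector $v$ we have $1-v\cdot x\in Q_1$, so $v\cdot p\le b(v\cdot x)\le1$. Hence $|p|\le1$.

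We claim that if $\deg P\le2k$ and $P(p)>0$, then
$$\tau P-\varphi-\eta\in N(\mathbb B)\quad\text{for some }\tau,\eta>0.\tag{10}$$
Choose $a$ small enough for Lemma 3. For small $t>0$, differentiability gives $b(q\pm tx_i)<b(q)\pm tp_i+ta$. Hence $\varphi_i^\pm=\varphi+t(\pm z_i-a)$ belongs to $\mathcal C$. Lemma 3 now gives
$$P-\varepsilon-\lambda\varphi\in N(\mathbb B),\qquad\lambda=\sum\sigma_i^\pm.$$
Put $\sigma=(1-\tau\lambda/2)^2$. Since $\varphi-\eta\in\mathcal C$ for every $\eta>0$, the cone $N(\mathbb B)$ contains
$$\tau(P-\varepsilon-\lambda\varphi)-\sigma(\varphi-\eta)=\tau P-\varphi-\eta-\Big[\tau\varepsilon+\tfrac14\tau^2\lambda^2\varphi-\eta(1+\sigma)\Big].$$
Choose first $\tau$ and then $\eta$ small. The bracket then lies in $Q$ by Lemma 2(a), and adding it proves (10).

*Step 3: properties of $p$.* By Step 1, no $\varphi+\eta$ with $\eta>0$ is admissible. We apply (10) three times.

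- Suppose $g(p)<0$ for a constraint $g$ of $D$, or $\varphi_j(p)>0$ for some $j$. Taking $P=-g$ or $P=\varphi_j$ gives $-\varphi-\eta\in N(D)$, which is impossible by (9). So $p\in S$.
- All members of $\mathcal C$ are non-positive on $S$, so $\varphi\le0$ on $S$. If $\varphi(p)<0$, then $P=-\varphi$ gives $-(1+\tau)\varphi-\eta\in N(\mathbb B)$, again impossible. So $b(q)=q(p)=\max_Sq$.
- Suppose $p\notin\Xi$ and $\mathcal Lq(p)<0$. Taking $P=-g$ for a violated constraint of $\Xi$ gives $-\varphi-\eta\in N(\Xi)$. Taking $P=-\mathcal Lq$ gives $-\varphi-\eta'-\tau\mathcal L\varphi\in N(D)$. Then $\varphi+\min(\eta,\eta')$ is admissible, a contradiction. So $p\in\Xi$ or $\mathcal Lq(p)\ge0$.

By density and continuity, $b(q)=\max_Sq$ for every quadratic $q$. This proves (i).

*Step 4: backward invariance.* We follow Bony's argument [3]. Let $y\notin S$, let $\bar y$ be a nearest point of $S$, and suppose $\bar y\notin\Xi$. The quadratic $q=-|x-(y+\bar y)/2|^2$ has $\bar y$ as its only maximizer on $S$. Approximate $q$ by points of differentiability of $b$. The corresponding points $p$ are maximizers, so they converge to $\bar y$ and eventually avoid $\Xi$. Step 3 gives $\mathcal Lq(\bar y)\ge0$ in the limit, that is,
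$$(y-\bar y)\cdot f(\bar y)\ge0.$$

Now let $\dot y=-f(y)$ with $y(0)\in S\setminus\Xi$, and put $d(t)=\operatorname{dist}(y(t),S)^2$. For small $t$, the nearest points avoid $\Xi$. The upper right derivative of $d$ is therefore at most
$$-2(y-\bar y)\cdot f(y)\le-2(y-\bar y)\cdot\big(f(y)-f(\bar y)\big)\le2\Lambda d,$$
where $\Lambda$ is a local Lipschitz constant of $f$. So $d$ stays zero for a positive time. Since $S$ is compact, the backward trajectory can leave $S$ only from a point of $\Xi$. This proves (ii). ∎

Let $\mathcal A$ be the set of points whose backward trajectory stays in $D$ forever, and put $\mathcal R^*=\mathcal R\cup\mathcal A$.

**Theorem 1.** *For a CDS as in Section 2.1, the following are equivalent.*

(a) *$U\cap\mathcal R^*=\emptyset$.*

(b) *There is a sequential certificate with $\psi_j(\theta)=\alpha_j\theta$ and $\alpha_j<0$ for all $j$.*

(c) *There is a quadratic SOS certificate of the form in (b).*

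*Moreover, for every saturating sequence started from the empty list, the sets $S_m$ decrease to $\mathcal R^*$. Any quadratic that is negative on $\mathcal R^*$ can be appended to a sufficiently long prefix of the sequence.*

*Proof.* Consider a list that satisfies (1) and (2) in the form stated in (b). Its functions are non-positive on $\mathcal R$ by Lemma 1. We show by induction that they are non-positive on $\mathcal A$.

The backward trajectory of $x(0)\in\mathcal A$ lies in $\mathcal A$. By the induction hypothesis, $\dot\varphi_j\le\alpha_j\varphi_j$ along it. Therefore
$$\varphi_j(x(0))\le e^{\alpha_jt}\varphi_j(x(-t))\longrightarrow0\qquad(t\to\infty).$$
This proves (b)⇒(a). It also proves $\mathcal R^*\subseteq S$ for a saturating sequence.

Lemma 4(ii) gives $S\subseteq\mathcal R^*$. Under (a), the compact sets $S_m\cap U$ decrease to the empty set, so one of them is empty. This proves (c), and (c)⇒(b) is trivial.

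Finally, if $q<0$ on $\mathcal R^*$, then $q+\eta\in\mathcal C$ for some $\eta>0$ by Lemma 4(i). Hence $q$ is admissible by (9). ∎

**Remark 1.**

- If some quadratic is negative on $\mathcal R^*$ and positive on $U$, the last function alone is positive on $U$, as in [5].
- For a bounded time horizon, add a clock variable. Then $\mathcal A=\emptyset$, and the sets $S_m$ converge to the exact reachable set.
- If $\Xi=\emptyset$ and $f$ has a global attractor contained in $D$, the sets $S_m$ converge to that attractor.

**Corollary 1.** *Let $K$ be a basic set with constraints of degree at most $2k$. A list of quadratics covers $K$ if and only if it can be extended to a list ending in the constant $1$, where each new member is a quadratic satisfying (4) with $K$ in place of $\Xi$.*

*Proof.* At a point of $K$ where the original functions are non-positive, every new member is non-positive too. This proves sufficiency. For necessity, saturate the list for the system with $f=0$ and $D=\Xi=K$. Then $S=\emptyset$, so $1\in\mathcal C$ by Lemma 4(i). ∎

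### 3.3 Sequential certificates with quadratic comparison functions

By Theorem 1, negative linear rates never exclude an equilibrium, even an unreachable one. The term $\beta\theta^2$ of [5] can do so.

Write $x\rightsquigarrow y$ if, for every $\varepsilon>0$, some $\varepsilon$-trajectory of duration at least one leads from $x$ to $y$. This relation is transitive. A point $x$ is *chain recurrent* if $x\rightsquigarrow x$ (compare [4]).

The endpoints of a trajectory in $D$ of duration at least one can be moved slightly by adding a small affine function of time. This gives the first two facts below, and the third is immediate.

- If a forward trajectory from $x$ stays in $D$ and converges to $e$, then $x\rightsquigarrow e$.
- If a backward trajectory from $x$ stays in $D$ and accumulates at $p$, then $p\rightsquigarrow p$ and $p\rightsquigarrow x$.
- If $x$ is $\delta$-reachable and $x\rightsquigarrow y$, then $y$ is $\delta$-reachable.

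**Theorem 2.** *Let a CDS as in Section 2.1 be $\delta$-safe. Suppose that every chain-recurrent point that is not $\delta$-reachable is a hyperbolic equilibrium. Then the CDS has a sequential quadratic SOS certificate with $\alpha_j<0$ and $\beta_j\ge0$ for all $j$.*

The theorem places no restriction on the dynamics inside the $\delta$-reachable set.

*Proof.* Let $E$ be the set of chain-recurrent points that are not $\delta$-reachable. It is finite, because a polynomial field has finitely many non-degenerate zeros.

Saturate the current list, which is initially empty, and let $S$ be the limit set. If $E\cap S=\emptyset$, then Lemma 4(ii) and the facts above show that every point of $S$ is $\delta$-reachable. So $S\cap U=\emptyset$, and a finite prefix covers $U$.

Otherwise, we will append to a finite prefix a function that is positive at some $e\in E\cap S$. We take the prefix long enough to cover $E\setminus S$ as well, and then saturate again. This process ends after at most $|E|$ rounds.

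*Step 1: the shape of $S$ near $e$.* Choose $e\in E\cap S$ such that $p\rightsquigarrow e$ implies $e\rightsquigarrow p$ for all $p\in E\cap S$. This is possible by finiteness and transitivity.

By the stable manifold theorem, there is a small closed ball $W$ around $e$, disjoint from $\Xi$, with two properties. A forward trajectory that stays in $W$ converges to $e$. A backward trajectory that stays in $W$ lies in the local unstable manifold, which is smooth and tangent to the unstable subspace $E^u$.

We claim that every point of $S$ close enough to $e$ has its whole backward trajectory in $W$. Suppose not. By Lemma 4(ii), there are then trajectories in $S\cap W$ leading from $\partial W$ to points arbitrarily close to $e$. Their durations tend to infinity. In the limit we obtain $y\in S\cap\partial W$ whose forward trajectory stays in $S\cap W$ and converges to $e$.

Thus $y\rightsquigarrow e$, so $y$ is not $\delta$-reachable. Its backward trajectory therefore stays in $S$ forever and accumulates at some $p\in E\cap S$. We have $p\rightsquigarrow y\rightsquigarrow e$, and hence $e\rightsquigarrow p$. So $y$ is chain recurrent and belongs to $E$. But $y$ is not an equilibrium. This proves the claim.

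Put $z=x-e$ and $J=Df(e)$. Choose a symmetric matrix $H\succeq I$ such that $z^THJz>0$ on $E^u\setminus\{0\}$, and put $\pi=z^THz$. Let $\xi_1,\dots,\xi_s$ be linear forms in $z$ whose common kernel is $E^u$. Tangency near $e$ and compactness elsewhere give a constant $A>0$ with
$$|\xi_i|\le A\pi\quad\text{on }S.\tag{11}$$

*Step 2: an SOS estimate.* By Finsler's lemma, the form $2z^THJz+A_1\sum\xi_i^2-2c\pi$ is positive semi-definite for some $A_1,c>0$.

The remainder $\mathcal L\pi-2z^THJz$ has the form $\sum z_iz_lP_{il}$, with $P_{il}(e)=0$ and $\deg P_{il}\le2k-2$. By Lemma 2(b), there is a constant $C'$ such that $B\pm P_{il}\in Q_{k-1}$ for $B=C'(a+|z|^2/a)$ and every $0<a\le1$. Apply (6) with $a$ so small that $nC'a\le c$. Since $\pi-|z|^2$ and $\pi^2-|z|^4$ are SOS, we obtain, for some $A_2>0$,
$$\mathcal L\pi-c\pi+A_1\sum_i\xi_i^2+A_2\pi^2\in Q.\tag{12}$$

*Step 3: the new function.* Let $\chi=\rho-\pi$ with $\rho>0$ small. Then $\chi(e)>0$, and $-\chi\in Q(\Xi)$ by Lemma 2(c). By (11), the quadratics
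$$\omega_i^\pm=\pm\xi_i-A\pi-A\rho=A\chi+(\pm\xi_i-2A\rho)$$
are negative on $S$. So they belong to $\mathcal C$ by Lemma 4(i). Identity (7) gives
$$\xi_i^2=4A^2\rho^2+\sum_\pm\sigma_i^\pm(\omega_i^\pm-A\chi)$$
with SOS quadratics $\sigma_i^\pm$. Substitute this and $\pi=\rho-\chi$ into (12). The result is
$$-\mathcal L\chi+A_1\sum_{i,\pm}\sigma_i^\pm\omega_i^\pm+\lambda\chi-\varepsilon\in Q,$$
where $\lambda$ is a quadratic and $\varepsilon=c\rho-(4sA_1A^2+A_2)\rho^2$. For small $\rho$ we have $\varepsilon>0$.

Expand each $\omega_i^\pm$ as a member of $\mathcal C$, and add the polynomial in Lemma 2(d). This gives (5) for $\chi$, with $\psi(\theta)=-\theta+\beta\theta^2$ and finitely many earlier functions. ∎

### 3.4 Mutually dependent certificates for HSs

The hypothesis on recurrence cannot be removed from Theorem 2 (see Example 2). It becomes unnecessary once the functions may use each other.

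**Theorem 3.** *An HS as in Section 2.1 is robustly safe if and only if it has a strict quadratic SOS certificate. If it is $\delta$-safe, the certificate can be chosen so that:*

- *every $\psi_j$ equals $-\theta+\theta^2$;*
- *each condition (5) uses at most $2n$ other functions, with quadratic multipliers;*
- *there are $O(\delta^{-2n})$ functions, where the constant depends on the HS but not on $\delta$.*

*Proof.* Suppose a strict certificate exists. By compactness, its strict inequalities and covering conditions survive small perturbations of the sets, velocities and resets. The proof of Lemma 1 then gives $\delta$-safety for small $\delta$.

Conversely, let the HS be $\delta$-safe. Let $\Lambda\ge1$ be a Lipschitz constant for all fields, constraints and resets on the ball of radius four, and put $r=\delta/(24\Lambda)$. We use the same parameters in all modes and omit the mode index.

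*Step 1: the functions.* Let $T$ be the closure of the set of $\delta$-reachable states of the mode. Put $u(x)=\min(\operatorname{dist}(x,T),\delta)$, with $u=\delta$ if $T$ is empty. Let $\tilde u$ be a standard mollification of $u$ at radius $r$. Then
$$|\tilde u-u|\le r,\qquad|\nabla\tilde u|\le1,\qquad\|\nabla^2\tilde u\|_{\rm op}=O(1/r).$$
Put $w=\gamma(\tilde u-5r)$ with $\gamma=c_1\delta$. Choose $c_1$ so small that $\gamma\le r$, $\|\nabla^2w\|_{\rm op}\le1$ and $c_1\le c_0/2$. Here $c_0$ is a constant from Lemma 2(c) that works for all constraints.

Let $0<h\le c_2\delta^2$. The constant $c_2$ is small, and in particular $h\le\gamma$. For $y\in h\mathbb Z^n$, let $w_y$ be a nearest multiple of $h^2/2$ to $w(y)$, so that $|w_y|\le1$. Define
$$\varphi_y=w_y-|x-y|^2.$$

The list of the mode consists of the $\varphi_y$ with $|y|<2$. If $|y|\ge2$, then $-\varphi_y\in Q_1$, because
$$|x-y|^2=2|x-y/2|^2+(1-|x|^2)+|y|^2/2-1.$$
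Such functions may thus be used in (5) and deleted afterwards.

*Step 2: the initial condition.* If $y\in\Xi^\delta$, then $u(y)=0$, so $w_y<0$. Otherwise $y$ violates a constraint of $\Xi$ by more than $\delta$. Lemma 2(c) then applies, and $w_y\le\gamma\delta+h^2/4<c_0\delta^2$. In both cases $-\varphi_y-\varepsilon\in Q(\Xi)$ for some $\varepsilon>0$.

*Step 3: the flow condition.* Fix $y$ with $|y|<2$. Put $p=y-\nabla w(y)/2$ and $z=x-p$, so that $|p-y|\le r/2$. With $\mathbf e_i$ the coordinate vectors,
$$\varphi_{y\pm h\mathbf e_i}-\varphi_y=w_{y\pm h\mathbf e_i}-w_y\pm2h(x_i-y_i)-h^2.$$
By Taylor's formula and the rounding error, $w_{y\pm h\mathbf e_i}-w_y\ge\pm h\,\partial_iw(y)-h^2$. So the $2n$ neighbours of $\varphi_y$ satisfy the hypothesis of Lemma 3 with $t=2h$ and $a=h$. Also,
$$\big|\varphi_y(p)-\gamma(u(p)-5r)\big|\le\tfrac14h^2+\tfrac32\gamma r+\tfrac14\gamma^2\le2\gamma r.\tag{13}$$

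We choose a polynomial $P$ with $P(p)\ge\gamma r$, according to three cases.

- If $p\notin D^{\delta/2}$, take $P=-g$ for a constraint with $g(p)<-\delta/2$.
- If $u(p)\le2r$ or $u(p)\ge8r$, take $P=-\varphi_y$ or $P=\varphi_y$, respectively, and use (13).
- Otherwise, take $P=-\mathcal L\varphi_y$.

To justify the last case, let $x$ be a point within $r$ of $y$ at which $u$ is differentiable. Then $0<u(x)<19r/2<\delta$. So $\nu=\nabla u(x)$ is the unit vector pointing to $x$ from its nearest point $\bar x\in T$. We have $|\bar x-p|<11r$, so $\bar x$ lies in the interior of $D^\delta$.

The solution of $\dot v=f(v)+\delta\nu$ from $\bar x$ stays in $T$ for a short time, since it is a limit of $\delta$-trajectories from $\delta$-reachable points. It cannot move closer to $x$. Therefore $\nu\cdot f(\bar x)\le-\delta$, and
$$\nu\cdot f(p)\le-\delta+11\Lambda r\le-\delta/2.$$
Averaging over $x$ with the mollifier gives
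$$\mathcal L\varphi_y(p)=\nabla w(y)\cdot f(p)\le-\gamma\delta/2\le-\gamma r.$$

In all three cases $\|P\|$ is bounded independently of $\delta$, while $\gamma r$ is a fixed multiple of $\delta^2$. So Lemma 3 applies if $c_2$ is small. It yields
$$-\mathcal L\varphi_y-\varepsilon+\sum_{i,\pm}\sigma_i^\pm\varphi_{y\pm h\mathbf e_i}+\lambda\varphi_y\in Q(D)\tag{14}$$
with $\varepsilon>0$, SOS quadratics $\sigma_i^\pm$ and a quadratic $\lambda$. In the last case this is immediate. In the first two cases we obtain (14) without the term $-\mathcal L\varphi_y$, by adding $g$ or by absorbing $P$ into $\lambda\varphi_y$. We then multiply by a large constant and add $\|\mathcal L\varphi_y\|-\mathcal L\varphi_y\in Q$.

Lemma 2(d), applied with $\varepsilon/2$, turns (14) into a strict instance of (5) with $\psi(\theta)=-\theta+\beta\theta^2$. One value of $\beta$ serves for all functions.

*Step 4: covering.* Let $x\in\mathbb B$ with $u(x)\ge8r$, and let $y$ be a nearest lattice point. For small $c_2$ we have $|x-y|\le\sqrt n\,h\le r/2$, and
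$$\varphi_y(x)\ge\tfrac32\gamma r-(n+1)h^2>0.$$
So $x$ is covered. Every $x\in U$ has $u(x)\ge8r$, since otherwise a $\delta$-reachable point would lie in $U^\delta$. Thus $U$ is covered.

Now let $x\in G_e$ be uncovered. There is a $\delta$-reachable $x'$ with $|x-x'|<8r$. Then $x'\in G_e^\delta$ and $|R_e(x)-R_e(x')|<\delta$. Hence $v=R_e(x)$ is $\delta$-reachable in the target mode. In that mode $u(v)=0$, so for every $y$,
$$\varphi_y(v)\le\gamma(|y-v|-4r)+\tfrac14h^2-|y-v|^2\le\tfrac14\gamma^2+\tfrac14h^2-4\gamma r<0.$$
So the sets (3) are covered too.

Finally, take $h=c_2\delta^2$, which gives the stated number of functions. Multiplying all functions by $\beta$ changes $\psi$ to $-\theta+\theta^2$. ∎

The count in Theorem 3 does not include the auxiliary quadratics with which Corollary 1 proves the covering conditions.

## 4. Discovering Quadratic Certificates by SDP

Membership in $Q(K)$ is an SDP constraint whose matrix blocks have order at most $\binom{n+k}{k}$. In both procedures below, only the number of blocks grows.

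### 4.1 Algorithms

**Algorithm 1 (saturation).** For $j=1,2,\dots$, take the next template $q_j$, approximately minimize $b$ subject to (8), and append $q_j-b_j$.

Condition (8) is jointly linear in $b$, $\tau$ and the multipliers. So every step is convex, and the solver chooses the rate $\alpha_j=-1/\tau$. By Theorem 1, the list eventually covers $U$ whenever any sequential certificate with negative linear rates exists.

The second procedure uses the elimination scheme of Flanagan and Leino [6]. We state it for a CDS.

**Algorithm 2 (elimination, with mesh $h$).**

1. Form all functions $s-|x-y|^2$ with $y\in h\mathbb Z^n$, $|y|<2$ and $s\in\frac{h^2}2\mathbb Z\cap[-1,1]$.
2. Delete every $\varphi$ with $-\varphi\notin Q(\Xi)$.
3. While some function fails (5) relative to the remaining ones, delete it.

Each test in step 3 is an SDP in $\alpha$, $\beta$ and the multipliers.

**Corollary 2.** *The output of Algorithm 2 satisfies (4) and (5). If the CDS is $\delta$-safe and $h\le c_2\delta^2$, the output covers $U$. The algorithm solves $O(h^{-2n-4})$ SDPs.*

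*Proof.* The first claim follows from the deletion rules. The list in the proof of Theorem 3, before its final scaling, belongs to the initial pool. It passes all tests using only its own members, so none of them is ever deleted. The pool has $O(h^{-n-2})$ members, and every pass but the last deletes at least one. ∎

### 4.2 Checking numerical output

In [5], numerical solutions are validated by cylindrical algebraic decomposition. For rational input, the identities used here can be checked by rounding, in the spirit of [18].

Round all coefficients to rationals and all Gram matrices to rational positive semi-definite matrices. Then compute the residual $Z$ of each identity exactly. By Lemma 2(a), an identity with margin $\varepsilon$ is valid as soon as $\|Z\|\le\varepsilon$.

In Algorithm 1, an error can always be repaired by increasing $b_j$ by the larger of the two residual norms. The repaired step is sound, and convergence is retained if the errors tend to zero.

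## 5. Examples

Both examples use the van der Pol field
$$f=\big(x_2,\ -x_1+(1-x_1^2)x_2\big).$$
The origin is a hyperbolic source, and every other trajectory converges to an asymptotically stable limit cycle $\Gamma$. Odani [16] proved that $\Gamma$ is not algebraic: no non-zero polynomial vanishes on it. We take $D$ to be a disc containing $\Gamma$ and all trajectories mentioned, scaled to the unit ball.

**Example 1.** Let $\Xi=\{a\}$ with $a\ne0$, and let $U=\{0\}$. The flow points strictly out of a small ellipse around the origin, so the system is robustly safe. Its chain-recurrent set is $\Gamma\cup\{0\}$, so Theorems 2 and 3 both give quadratic certificates. Affine functions do not suffice, because the origin lies in the convex hull of $\Gamma$.

We claim that *no polynomial certificate with linear $\psi_j$ is sequential or has constant multipliers*, whatever its degree, length and rates. In particular, this example has no polynomial certificate in the sense of [11] or [24].

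All functions of a certificate are non-positive on $\Gamma$, and we may discard zero polynomials.

In the sequential case, let $\varphi_j$ be the first function with $\varphi_j(0)>0$. Condition (2) at the origin gives $\alpha_j\ge0$. Then $\mathcal L\varphi_j\le0$ on $\Gamma$. By periodicity $\varphi_j$ is constant on $\Gamma$, and hence constant everywhere. This contradicts its signs on $\Gamma$ and at the origin.

With constant multipliers, (2) reads $\mathcal L\varphi\le A\varphi$ for a matrix $A$ with non-negative off-diagonal entries. Let $\mu$ be the time average of $\varphi$ on $\Gamma$. All its entries are negative, and $A\mu\ge0$. Let $v\ne0$ be the positive part of $\varphi(0)$. Since $A\varphi(0)\ge0$, we also have $Av\ge0$.

Take the least $t>0$ with $v+t\mu\le0$, and let $I$ be the non-empty set of indices where equality holds. For $j\in I$,
$$0\le\big(A(v+t\mu)\big)_j=\sum_{i\notin I}A_{ji}(v+t\mu)_i\le0.$$
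So $A_{ji}=0$ for $i\notin I$, and $(A\mu)_j=0$. The polynomial $(A\varphi)_j-\mathcal L\varphi_j$ is then non-negative on $\Gamma$ with average zero, so it vanishes identically. Thus $\mathcal L\varphi_I=A_{II}\varphi_I$ on the whole plane.

Let $t_0$ be the period of $\Gamma$. Then $(e^{t_0A_{II}}-\mathrm{Id})\varphi_I$ vanishes on $\Gamma$, and hence everywhere. So $\varphi_I$ is periodic along every forward trajectory. Every non-zero trajectory converges to $\Gamma$, which gives $\varphi_I\le0$ off the origin. This contradicts $\varphi_I(0)=-t\mu_I>0$. ∎

**Example 2.** Now use the field $-f$. Let $U=\{c\}$ for a fixed point $c$ outside $\Gamma$, and let $\Xi=\{a\}$ with $a$ inside $\Gamma$. The trajectory from $a$ converges to a hyperbolic sink and avoids $c$, so the system is robustly safe.

We claim that *for every $d$, if $a$ is close enough to $\Gamma$, then no sequential certificate consists of polynomials of degree at most $d$.*

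Let $K$ be the union of $\Gamma$ and the backward trajectory of $c$. In a sequential certificate, let $\varphi_j$ be the first function that is positive somewhere on $K$. On $K$ we have $\mathcal L\varphi_j\le\psi_j(\varphi_j)$, so $\varphi_j$ is positive along a whole backward trajectory in $K$. It follows that $\varphi_j\ge0$ on $\Gamma$. On the other hand, $\varphi_j\le0$ on the forward trajectory of $a$.

Suppose such polynomials of degree at most $d$ existed for points $a$ tending to $\Gamma$. Normalize them and pass to a convergent subsequence. By continuous dependence on initial conditions, the limit is a non-zero polynomial that vanishes on $\Gamma$. This is impossible.

Theorem 3, in contrast, gives a quadratic certificate for every such $a$. ∎

## 6. Concluding Remarks

For polynomial systems on compact basic sets, we have shown the following.

- For CDSs, sequential certificates with negative linear rates exclude exactly the states outside $\mathcal R\cup\mathcal A$. Quadratics found by SDPs of fixed degree achieve this.
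- The quadratic comparison function of [5] makes sequential quadratic certificates complete for robustly safe CDSs whose unreachable recurrence consists of hyperbolic equilibria. An unreachable limit cycle can force unbounded degree.
- With mutual dependence, quadratic functions, quadratic multipliers and one comparison function are complete for robust safety of HSs.

The price of low degree is the number of functions. Our bound in Theorem 3 is exponential in the dimension, we prove no bound on the length in Theorems 1 and 2, and the algorithms have not been tested in practice. Natural next steps are a convergence rate for Algorithm 1, an adaptive choice of its templates, and an extension to unbounded domains.

## References

[1] A. Adjé, S. Gaubert, E. Goubault. Coupling policy iteration with semi-definite relaxation to compute accurate numerical invariants in static analysis. ESOP, 2010.

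[2] A. Adjé, P.-L. Garoche, V. Magron. A sums-of-squares extension of policy iterations. arXiv:1503.08090.

[3] J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* 19, 1969.

[4] C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[5] L. Dai, T. Gan, B. Xia, N. Zhan. Barrier certificates revisited. *J. Symbolic Comput.* 80, 2017. arXiv:1310.6481.

[6] C. Flanagan, K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. FME, 2001.

[7] W. Fleming, W. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.* 38, 2000.

[8] M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. CSL, 1999.

[9] D. Goluskin. Bounding extrema over global attractors using polynomial optimization. arXiv:1807.09814.

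[10] M. Kojima, L. Tunçel. Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. Optim.* 10, 2000.

[11] H. Kong, F. He, X. Song, W. Hung, M. Gu. Exponential-condition-based barrier certificate generation for safety verification of hybrid systems. CAV, 2013.

[12] M. Korda, D. Henrion, C. Jones. Convex computation of the maximum controlled invariant set for polynomial control systems. arXiv:1303.6469.

[13] J. Liu. Converse barrier functions via Lyapunov functions. arXiv:2007.11086.

[14] J. Liu, N. Zhan, H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. EMSOFT, 2011.

[15] L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* 1, 1991.

[16] K. Odani. The limit cycle of the van der Pol equation is not algebraic. *J. Differential Equations* 115, 1995.

[17] P. Panja, A. Platzer. Comparison invariants for verifying control invariance. arXiv:2608.24598.

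[18] H. Peyrl, P. Parrilo. Computing sum of squares decompositions with rational coefficients. *Theoret. Comput. Sci.* 409, 2008.

[19] A. Platzer, E. Clarke. Computing differential invariants of hybrid systems as fixedpoints. CAV, 2008.

[20] A. Platzer, L. Qian. Differential equation inductive robustness axiomatization. arXiv:2606.18685.

[21] S. Prajna, A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. HSCC, 2004.

[22] S. Ratschan. Converse theorems for safety and barrier certificates. arXiv:1701.03948.

[23] C. Schlosser, M. Korda. Converging outer approximations to global attractors using semidefinite programming. arXiv:2005.03346.

[24] A. Sogokon, K. Ghorbal, Y. K. Tan, A. Platzer. Vector barrier certificates and comparison systems. FM, 2018.

[25] H. Wu, S. Feng, T. Gan, J. Wang, B. Xia, N. Zhan. On completeness of SDP-based barrier certificate synthesis over unbounded domains. arXiv:2312.15416.

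[26] B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.
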